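\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title[Annealed Sequential Monte Carlo without confinement]{Annealed Sequential Monte Carlo on~$\mathbb R^d$ without confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known low temperature guarantees for annealed sequential Monte Carlo on~$\R^d$ assume that the energy grows at infinity. We determine what the algorithm computes when the energy levels off instead, so that particles can evaporate. For~$d\ge3$ and a long running time~$T$ per level, the Gibbs mass of each well is multiplied by an explicit factor, which depends on the annealing schedule and on the barrier between that well and infinity. If these barriers are not all equal, the bias vanishes as~$T\to\infty$ if and only if the partial sums of the temperatures are a slowly varying function of the inverse temperature. The usual linear spacing of inverse temperatures is critical among power laws, and its bias is of exact order~$1/\log\log T$. For this schedule we also find the power of~$T$ that the sample size must exceed. Finally, if only the first level is run for a long time, the cost is polynomial in the inverse error and polylogarithmic in the inverse temperature, in every dimension.
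\end{abstract}

\maketitle

\section{Introduction}

We identify the output of the Annealed Sequential Monte Carlo (ASMC) algorithm on~$\R^d$ when the energy is bounded. Han~\cite{Han} proved that ASMC samples low temperature multimodal distributions on~$\R^d$ in polynomial time. That result assumes~$\liminf_{|x|\to\infty}|\nabla U|>0$, so that the particles equilibrate at the first temperature and then stay in a bounded set with high probability. Many energies, such as sums of decaying potentials or of bounded robust losses, tend to a constant instead. The algorithm can be run on them without any change, but in dimensions~$d\ge3$ its Langevin moves are transient at every temperature. Does it still give the wells their Gibbs proportions?

We describe the answer in Section~\ref{s:informal} and compare it with earlier work in Section~\ref{s:related}. Precise statements are in Section~\ref{s:main}.

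\subsection{Informal statement of the main results}\label{s:informal}

Let~$U\colon\R^d\to[0,\infty)$ have minimum~$0$. The Langevin diffusion at temperature~$\epsilon$ is
\begin{equation}\label{e:langevin}
 dY_t=-\nabla U(Y_t)\,dt+\sqrt{2\epsilon}\,dW_t .
\end{equation}
Given temperatures~$1=\eta_1>\dots>\eta_M=\eta$, write
\[
 \beta_k=1/\eta_k,\qquad G_k=e^{-(\beta_{k+1}-\beta_k)U}.
\]

\begin{algo}[ASMC]\label{a:asmc}
Choose running times~$T_1,\dots,T_M\ge1$ and initial points~$y_1^1,\dots,y_1^N$. For~$k=1,\dots,M$ do the following.
\begin{enumerate}
\item From each~$y_k^i$, independently run~\eqref{e:langevin} with~$\epsilon=\eta_k$ for time~$T_k$. Call the endpoint~$x_k^i$.
\item If~$k<M$, draw~$y_{k+1}^1,\dots,y_{k+1}^N$ independently from the points~$x_k^i$, with probabilities proportional to~$G_k(x_k^i)$.
\end{enumerate}
The output is~$x_M^1,\dots,x_M^N$.
\end{algo}

The algorithm of~\cite{HIS,Han} has equal times~$T_k=T$ and linearly spaced~$\beta_k$. When~$U$ is bounded, $e^{-U/\eta}$ is not integrable. We take as target the Gibbs measure~$\pi_\eta$ restricted to a bounded neighborhood of the global minima. The choice of neighborhood changes~$\pi_\eta$ only by~$O(e^{-c/\eta})$. The \emph{escape height} of a well is the lowest energy level at which it is connected to infinity.

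\begin{theorem}\label{t:intro}
Let~$d\ge3$, and suppose~$U$ levels off at a polynomial rate to a constant~$U_\infty>0$. Suppose its only local minima lie in two nondegenerate wells~$K_1,K_2$ of equal depth, with escape heights~$b_1<b_2$. Run Algorithm~\ref{a:asmc} from a fixed bounded set with~$\beta_k=k$, $T_k=T$ and~$M\ge A\log T$, where~$A$ is a large constant. Put
\[
 \sigma=\frac d2-\frac{U_\infty}{b_2},
\]
and fix~$\alpha>0$. The following hold with probability tending to one as~$T\to\infty$.
\begin{enumerate}
\item If~$N\le T^{\sigma-\alpha}$, then no output point lies in~$K_2$.
\item If~$N\ge MT^{\sigma+\alpha}$, then all but~$o(N)$ output points lie in~$K_1\cup K_2$, and
\[
 \frac{\#\{i:x_M^i\in K_2\}}{\#\{i:x_M^i\in K_1\}}
 =\frac{\pi_\eta(K_2)}{\pi_\eta(K_1)}
 \Bigl(1+\frac d2\cdot\frac{\log(b_2/b_1)+o(1)}{\log\log T}\Bigr).
\]
\end{enumerate}
\end{theorem}

So ASMC is consistent although no level ever mixes. However, driving its bias below~$\delta$ by increasing~$T$ takes a time that is doubly exponential in~$1/\delta$. Cooling more slowly makes matters worse. For~$\beta_k=k^p$ with~$p<1$, the bias does not vanish, and the mass of the~$j$th well is multiplied in the limit by a factor proportional to~$b_j^{d(1-p)/(2p)}$. Barrier heights thus enter the answer, even though every move is exactly reversible for the Gibbs weight.

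The reason is as follows. The first level spreads the particles into a dilute cloud, which keeps expanding at later levels. The~$j$th well stays in equilibrium with this cloud until its escape time~$e^{\beta b_j}$ exceeds~$T$. It then retains the density that the cloud had at that moment. A well with a higher rim is cut off earlier, from a denser cloud, and so ends up with too much mass.

This also suggests a remedy, which is to keep the cloud from expanding after the first level. We prove that~$T_2=\dots=T_M=1$ achieves this. With~$\beta_k=2^{k-1}$, error~$\delta$ then costs at most~$C\delta^{-C}\log^2(1/\eta)$ units of simulated time, provided~$1/\eta\ge C\log(1/\delta)$. This last result holds in all dimensions and does not require~$U$ to have a limit at infinity. As in~\cite{Han}, the diffusion is simulated exactly, and the constants depend on~$U$ and~$d$ in a way that we do not track.

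\subsection*{Plan of the paper}
Section~\ref{s:main} lists the assumptions and results. Section~\ref{s:proof} deduces the results from seven lemmas, which are proved in Sections~\ref{s:FK}--\ref{s:far}.

\subsection{Related work}\label{s:related}

Han, Iyer and Slep\v cev~\cite{HIS} bounded the cost of ASMC on the torus by roughly~$\eta^{-4}$, and Han~\cite{Han} obtained roughly~$\eta^{-7}$ on~$\R^d$. For annealed importance sampling~\cite{Neal}, the order~$\eta^{-2}$ was proved on the torus by Agarwal, Iyer, Jameson, Son and Wimmer~\cite{AIJSW}. Son~\cite{Son} extended this to energies on~$\R^d$ with at least quadratic growth. All four papers control the bias through mixing at the first temperature, which is unavailable here.

There are stability theories for Feynman--Kac models on noncompact spaces. The recent one of Del Moral and Gerber~\cite{DG} allows unstable Markov moves and lets the weights provide the confinement. It rests on a local minorization condition and the resulting exponential forgetting. In our problem the wells stop communicating, and an error in their masses is never forgotten.

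Weak confinement has been studied for simulated annealing, which uses no weights. Fournier and Tardif~\cite{FT} proved convergence to the global minima under integrability of~$e^{-\beta U}$ for some~$\beta$. Fournier, Monmarch\'e and Tardif~\cite{FMT} found a transition between success and escape to infinity for energies growing like~$\log\log|x|$. Bounded energies lie beyond that transition. We know of no earlier result on the well masses that ASMC produces for them.

Our proofs use several known tools. We pass from cooling to heating by the time reversal that underlies~\cite{Crooks,Neal}. The use of Nash's method~\cite{Nash} to bound the transition density at low temperature follows~\cite{Han}. The comparison of energy barriers with logarithms of running times is classical in annealing~\cite{Hajek,HKS}, and our Dirichlet eigenvalue estimate is a version of the spectral gap bound in~\cite{HKS}. The variance estimate for the particles is a standard martingale argument; see~\cite{CDG,Schweizer}.

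\section{Main Results}\label{s:main}

We first state the assumptions on the energy.

\begin{assumption}\label{a:U}
The function~$U$ is smooth, and~$U$, $\nabla U$ and~$\nabla^2U$ are bounded. Its minimum is~$0$ and is attained at finitely many points~$x_{\min,1},\dots,x_{\min,J}$, with positive definite Hessians~$H_1,\dots,H_J$. Moreover~$\liminf_{|x|\to\infty}U(x)>0$.
\end{assumption}

Nothing is required of the other critical points. Fix~$0<u_0<\liminf_{|x|\to\infty}U$ so small that the compact set~$K=\{U\le u_0\}$ has exactly~$J$ components~$K_j\ni x_{\min,j}$. The target is
\[
 \pi_\eta(dx)=\frac{\one_Ke^{-U/\eta}\,dx}{\int_Ke^{-U/\eta}\,dx}.
\]
By Laplace's method, as~$\eta\to0$,
\[
 \pi_\eta(K_j)\to w_j:=\frac{(\det H_j)^{-1/2}}{\sum_i(\det H_i)^{-1/2}}.
\]

The next assumption is used in all results except Theorem~\ref{t:remedy}.

\begin{assumption}\label{a:flat}
We have~$d\ge3$, and~$|\nabla U(x)|\le C(1+|x|)^{-1-\kappa}$ for some constants~$C$ and~$\kappa\in(0,1)$.
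\end{assumption}

Integrating along rays and spheres gives a constant~$U_\infty>u_0$ such that $|U(x)-U_\infty|\le C(1+|x|)^{-\kappa}$. Define
\begin{gather*}
 b(x)=\inf\{b>U(x):\text{the component of }\{U<b\}\text{ containing }x\text{ is unbounded}\},\\
 b_j=b(x_{\min,j}),\qquad b_*=\sup_x\,\bigl(b(x)-U(x)\bigr).
\end{gather*}
Then~$b(x)\ge U_\infty$ and~$b_j\le b_*<\infty$. If the~$x_{\min,j}$ are the only local minima, then~$b_*=\max_jb_j$. Indeed, if~$U(x)<b<b(x)$, the bounded component of~$\{U<b\}$ containing~$x$ contains a local minimum with the same escape height.

\begin{assumption}\label{a:schedule}
The inverse temperatures are the first~$M$ terms of a fixed sequence~$1=\beta_1<\beta_2<\cdots$ satisfying~$\beta_{k+1}\le C\beta_k$ and~$\beta_k\ge ck^c$ for some~$C,c>0$. The initial points lie in a fixed ball.
\end{assumption}

The schedule enters the answer through the function
\[
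 S(s)=\sum_{k\colon\beta_k\le s}\eta_k,\qquad s\ge1,
\]
where the sum runs over the infinite sequence. Note that~$1\le S(s)\le Cs^C$.

We treat bias and sampling error separately. Let~$X_0$ have law~$\mu_0=\frac1N\sum_i\delta_{y_1^i}$. Obtain~$X_k$ from~$X_{k-1}$ by running~\eqref{e:langevin} at temperature~$\eta_k$ for time~$T_k$, and set
\begin{equation}\label{e:gamma}
 \gamma_k(h)=\E\Bigl[h(X_k)\prod_{l=1}^{k-1}G_l(X_l)\Bigr],\qquad
 \mu_k=\frac{\gamma_k}{\gamma_k(1)},\qquad
 \mu_k^N=\frac1N\sum_{i=1}^N\delta_{x_k^i}.
\end{equation}
Both ASMC and self-normalized annealed importance sampling approximate~$\mu_M$ as~$N\to\infty$. Our main theorem identifies this measure.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:U}--\ref{a:schedule} hold, and let~$T_k=T$ for all~$k$. There is a constant~$A$ such that for each~$\alpha\in(0,1)$ there are~$C,c>0$ with the following property. If~$T\ge C$ and~$1/\eta\ge A\log T$, then
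\[
 \Bigl\|\mu_M-\frac{\phi\,\pi_\eta}{\pi_\eta(\phi)}\Bigr\|_{\TV}\le CT^{-c}
\]
for a measurable function~$\phi$ that satisfies
\begin{equation}\label{e:phi}
 S\Bigl(\frac{(1+\alpha)\log T}{b_j}\Bigr)^{-d/2}\le\phi\le
 S\Bigl(\frac{(1-\alpha)\log T}{b_j}\Bigr)^{-d/2}\qquad\text{on }K_j .
\end{equation}
\end{theorem}

Recall that~$S$ is \emph{slowly varying} if~$S(\theta s)/S(s)\to1$ as~$s\to\infty$ for every~$\theta>0$.

\begin{corollary}\label{c:schedule}
In the setting of Theorem~\ref{t:main}, let~$T\to\infty$ with any~$M=M(T)$ such that~$\beta_M\ge A\log T$.
\begin{enumerate}
\item If~$S$ is slowly varying, then~$\|\mu_M-\pi_\eta\|_{\TV}\to0$. The converse holds whenever the~$b_j$ are not all equal.
\item If~$\beta_k=k$, then
\[
 \mu_M(K_j)-\pi_\eta(K_j)=\frac{d\,w_j}{2\log\log T}\Bigl(\log b_j-\sum_iw_i\log b_i+o(1)\Bigr).
\]
\item If~$\beta_k=k^p$ with~$0<p<1$, then
\[
 \mu_M(K_j)\to\frac{w_jb_j^{d(1-p)/(2p)}}{\sum_iw_ib_i^{d(1-p)/(2p)}}.
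\]
\item If the~$b_j$ are not all equal, then for every schedule
\[
 \limsup_{T\to\infty}\,(\log T)\,\|\mu_M-\pi_\eta\|_{\TV}>0 .
\]
\end{enumerate}
\end{corollary}

Next we determine how many particles are needed to see~$\mu_M$. We write~$\|h\|_\osc=\sup h-\inf h$.

\begin{theorem}\label{t:particles}
In the setting of Theorem~\ref{t:main}, for every bounded measurable~$h$,
\begin{equation}\label{e:particles}
 \|\mu_M^N(h)-\mu_M(h)\|_{L^2(\P)}\le C\|h\|_\osc\Bigl(\frac{MT^{\sigma+\alpha}}N\Bigr)^{1/2}
\end{equation}
with~$\sigma=d/2$. If~$\beta_k=k$, then the following also hold.
\begin{enumerate}
\item The bound~\eqref{e:particles} holds with~$\sigma=d/2-U_\infty/b_*$.
\item If~$b_j>U_\infty$ and~$N\le T^{d/2-U_\infty/b_j-\alpha}$, then~$\P(\mu_M^N(K_j)>0)\le CT^{-\alpha/2}$.
\end{enumerate}
\end{theorem}

The two powers of~$T$ agree when~$b_*=b_j>U_\infty$. In that case the threshold for~$N$ is determined up to a factor~$MT^{o(1)}$. Theorem~\ref{t:intro} follows from Corollary~\ref{c:schedule}(2), Theorem~\ref{t:particles} and Chebyshev's inequality. The parameters in~\cite{Han} satisfy~$N\le CT$. For~$d\ge4$, any such choice loses every well with~$b_j>U_\infty$.

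Our last result shows that the slow convergence is caused by the long runs at the later levels.

\begin{theorem}\label{t:remedy}
Let~$d\ge1$, and let Assumptions~\ref{a:U} and~\ref{a:schedule} hold. There are~$A,C>0$ and~$\omega\in(0,1]$ such that the following holds. If~$T_1=T$, $T_2=\dots=T_M=1$ and~$1/\eta\ge A\log T$, then for every bounded measurable~$h$,
\[
 \|\mu_M^N(h)-\pi_\eta(h)\|_{L^2(\P)}
 \le C\|h\|_\osc\Bigl(T^{-\omega/2}+\Bigl(\frac{MT^{d/2}}N\Bigr)^{1/2}\Bigr).
\]
\end{theorem}

For error~$\delta$ one may therefore take~$T$ of order~$\delta^{-2/\omega}$ and~$N$ of order~$M\delta^{-2-d/\omega}$. The total simulated time is at most~$N(T+M)$. With~$\beta_k=2^{k-1}$ this gives the cost stated in Section~\ref{s:informal}.

\begin{remark}
The bias is not an artifact of restricting the Gibbs measure to~$K$. Add to~$U$ a smooth nonnegative wall that vanishes for~$|x|\le L$ and is at least~$|x|-L-1$ elsewhere, with~$L=CMT$. Since~$\nabla U$ is bounded, the path in~\eqref{e:gamma} reaches the wall with probability~$O(e^{-MT})$ when~$C$ is large. The weights are at most one, so the change in~$\gamma_M$ is negligible compared with~\eqref{e:mass} below. The full Gibbs measure of the new energy differs from~$\pi_\eta$ by~$O(L^d\eta^{-d/2}e^{-u_0/\eta})$. Hence, after increasing~$A$, Theorem~\ref{t:main} also describes a confining energy with a wide plateau.
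\end{remark}

\section{Proof of the Main Results}\label{s:proof}

\subsection{Notation and convention}

Assumptions~\ref{a:U} and~\ref{a:schedule} are in force throughout. Constants~$C,c>0$ may change between occurrences. They may depend on~$U$, $d$, the schedule, the initial ball and fixed auxiliary parameters such as~$\alpha$. They never depend on~$T$, $M$, $N$ or the level. We take~$T$ sufficiently large, since the bounds are otherwise trivial. The open ball of radius~$R$ about the origin is~$B_R$.

Let~$\cL_\epsilon=\epsilon\Delta-\nabla U\cdot\nabla$, let~$P_k=\exp(T_k\cL_{\eta_k})$, and let~$\tpi_k(dx)=e^{-\beta_kU}dx$. The measure~$\tpi_k$ has infinite mass, and is reversible and invariant for~$P_k$. Laplace's method gives
\begin{equation}\label{e:laplace}
 c\beta_k^{-d/2}\le\tpi_k(K_j)\le C\beta_k^{-d/2}.
\end{equation}
Set~$Q_kh=G_kP_{k+1}h$ and~$Q_{k,m}=Q_k\cdots Q_{m-1}$, with~$Q_{k,k}$ the identity. Then~$\gamma_kQ_{k,m}=\gamma_m$ and~$\tpi_kQ_{k,m}=\tpi_m$.

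We quote one heat kernel estimate. Let~$q_t(y,x)$ be the transition density of~\eqref{e:langevin} at temperature~$1$, with respect to~$\tpi_1$. Because~$U$ is bounded, $(\R^d,\tpi_1)$ satisfies volume doubling and the scale invariant Poincar\'e inequality on balls. The parabolic Harnack inequality~\cite{Grigoryan,SC} then gives~$\omega\in(0,1]$ such that, for all~$t>0$,
\begin{equation}\label{e:heat}
\begin{gathered}
 ct^{-d/2}\one_{\{|x-y|^2\le t\}}\le q_t(y,x)\le Ct^{-d/2},\\
 |q_t(y,x)-q_t(y,x')|\le Ct^{-(d+\omega)/2}|x-x'|^\omega .
\end{gathered}
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}

Write~$\gamma_k=f_k\tpi_k$. Since~$G_k\tpi_k=\tpi_{k+1}$, reversibility and~\eqref{e:heat} give
\begin{equation}\label{e:f}
 f_1=\int q_{T_1}(y,\cdot)\,\mu_0(dy),\qquad f_{k+1}=P_{k+1}f_k,\qquad 0\le f_k\le CT_1^{-d/2}.
\end{equation}
The weights have disappeared from this recursion. Define the \emph{heating process} by running~\eqref{e:langevin} through the levels in the reverse order~$M,M-1,\dots,2$, spending time~$T_k$ at temperature~$\eta_k$. Let~$Z_k$ be its position at the start of level~$k$, and~$Z_1$ its final position. Then
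\begin{equation}\label{e:dual}
 f_M(x)=\E^xf_1(Z_1),
\end{equation}
where the superscript means~$Z_M=x$. We will show that the heating process waits in its well, is released at a predictable temperature, and then moves like a Brownian motion.

The first two lemmas hold for arbitrary times~$T_k\ge1$.

\begin{lemma}\label{l:Q}
For~$k\le m\le M$,
\begin{equation}\label{e:Q}
 \|Q_{k,m}1\|_\infty\le C(\beta_k/\beta_m)^{d/2}.
\end{equation}
Moreover,
\begin{equation}\label{e:tail}
 \gamma_M(K^c)\le Ce^{-c\beta_M}\max_kT_k .
\end{equation}
\end{lemma}

A \emph{cutoff of height~$b$} is a function~$\chi\in C_c^\infty(\R^d;[0,1])$ such that~$U\ge b$ wherever~$0<\chi<1$. The function~$\cL_{\eta_k}\chi$ is then uniformly bounded and supported in a fixed compact subset of~$\{U\ge b\}$. The Langevin semigroup contracts~$L^1(\tpi_k)$, so
\begin{equation}\label{e:cutoff}
 \tpi_k(0<\chi<1)+\|P_k\chi-\chi\|_{L^1(\tpi_k)}\le CT_ke^{-b\beta_k}.
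\end{equation}

\begin{lemma}\label{l:heating}
Let~$Z_M$ have law~$\pi_\eta$ or~$\pi_\eta(\cdot\mid K_j)$. Then the law of~$Z_k$ is at most~$C\beta_k^{d/2}\tpi_k$. If~$\chi$ is a cutoff of height~$b$, $0<b'<b$ and~$k<M$, then
\begin{equation}\label{e:cross}
 |\E\chi(Z_k)-\E\chi(Z_M)|\le Ce^{-b'\beta_{k+1}}\max_{l>k}T_l .
\end{equation}
\end{lemma}

In the next three lemmas we impose Assumption~\ref{a:flat} and take~$T_k=T$.

\begin{lemma}[Release]\label{l:release}
Fix~$j$, and let~$\alpha\in(0,1)$ be so small that~$(1-\alpha)b_i>b_j$ whenever~$b_i>b_j$. Set
\[
 k_\pm=\max\{k:\beta_k\le(1\pm\alpha)(\log T)/b_j\}.
\]
Suppose~$\beta_M\ge2(\log T)/U_\infty$ and~$Z_M\sim\pi_\eta(\cdot\mid K_j)$. Let~$R=T^a$, where~$a\in(0,1/4)$ is sufficiently small. Let~$\tau$ be the first time, from the start of level~$k_+$ onward, at which the heating process is outside~$B_R$. Let~$\cG$ be the event that~$Z_{k_+}\in B_R$ and that~$\tau$ occurs no later than time~$T^{1-\alpha/2}$ after the start of level~$k_-$. Then~$\P(\cG^c)\le CT^{-c}$.
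\end{lemma}

\begin{lemma}[Free motion]\label{l:free}
Fix~$a\in(0,1/4)$ and~$C_0>0$, and put~$R=T^a$. Let~$Y$ solve~\eqref{e:langevin} on~$[0,t_*]$, where~$t_*\le T(\log T)^{C_0}$, with a deterministic time dependent temperature~$\epsilon_t\in[(\log T)^{-C_0},1]$. If~$|Y_0|\ge R$, then~$Y$ enters~$B_{\sqrt R}$ with probability at most~$R^{-1/4}$. If~$|Y_0|=R$, then
\[
 \P\Bigl(\Bigl|Y_{t_*}-\int_0^{t_*}\sqrt{2\epsilon_t}\,dW_t\Bigr|>T^{1/2-c}\Bigr)\le CT^{-c}.
\]
\end{lemma}

\begin{lemma}[The first level]\label{l:first}
Let~$\Gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. Then
\[
 \|f_1-e^{U_\infty}\Gamma_T\|_\infty\le CT^{-d/2-c}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take~$A\ge2/U_\infty$. Decreasing~$\alpha$ strengthens the claim, so we may assume that Lemma~\ref{l:release} applies to every~$j$. Fix~$j$ and write~$S_\pm=\sum_{k\le k_\pm}\eta_k$. These are the two values of~$S$ in~\eqref{e:phi}.

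\emph{Step 1: The density in~$K_j$.} On~$\cG$, let~$s$ be the integral of the temperature from~$\tau$ to the end of the heating process. Since~$\eta_1=1$,
\begin{equation}\label{e:s}
 S_--T^{-\alpha/2}\le1+s/T\le S_+ .
\end{equation}
Both~$\cG$ and~$s$ are determined by the history~$\mathcal F_\tau$ up to time~$\tau$, and on~$\cG$ the process is on~$\partial B_R$ at that time. The remaining time is at most~$Tk_+\le T(\log T)^C$, and the remaining temperatures are at least~$c/\log T$. We can therefore apply the strong Markov property and Lemma~\ref{l:free}. Using~$\|\Gamma_T\|_\infty\le CT^{-d/2}$, $\|\nabla\Gamma_T\|_\infty\le CT^{-(d+1)/2}$ and~$\Gamma_T*\Gamma_s=\Gamma_{T+s}$, we find
\[
 \E[\Gamma_T(Z_1)\mid\mathcal F_\tau]=(4\pi T)^{-d/2}\bigl((1+s/T)^{-d/2}+O(T^{-c})\bigr)\qquad\text{on }\cG .
\]
Put~$z_T=e^{U_\infty}(4\pi T)^{-d/2}$. By~\eqref{e:dual}, \eqref{e:s} and Lemma~\ref{l:first}, for~$x\in K_j$,
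\[
 \operatorname{dist}\bigl(f_M(x)/z_T,\;[S_+^{-d/2},S_-^{-d/2}]\bigr)\le CT^{-c}+C\P^x(\cG^c).
\]
Define~$\phi(x)$ to be the point of this interval nearest to~$f_M(x)/z_T$. Integrating with Lemma~\ref{l:release} and~\eqref{e:laplace}, and summing over~$j$, gives
\begin{equation}\label{e:L1}
 \int_K|f_M-z_T\phi|\,d\tpi_M\le CT^{-d/2-c}\beta_M^{-d/2}.
\end{equation}

\emph{Step 2: Normalization.} If~$A$ is large, then~\eqref{e:tail} implies
\begin{equation}\label{e:tail2}
 \gamma_M(K^c)\le CT^{-d/2-1}\beta_M^{-d/2}.
\end{equation}
Since~$\phi\ge(\log T)^{-C}$, the measure~$z_T\phi\one_K\tpi_M$ has mass at least $cT^{-d/2}(\log T)^{-C}\beta_M^{-d/2}$. By~\eqref{e:L1} and~\eqref{e:tail2}, its distance from~$\gamma_M$ is smaller than this by a power of~$T$. Normalizing both measures proves the theorem. It also follows that
\begin{equation}\label{e:mass}
 \gamma_M(1)\ge cT^{-d/2}(\log T)^{-C}\beta_M^{-d/2}.\qedhere
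\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:schedule}]
If~$S$ is slowly varying, then~$\sup_K\phi/\inf_K\phi\to1$. This proves the first assertion of~(1).

Now suppose~$b_1<b_2$. Choose~$\alpha$ so that~$\theta=\frac{(1-\alpha)b_2}{(1+\alpha)b_1}>1$, and put~$s=(1+\alpha)(\log T)/b_2$. By~\eqref{e:phi}, $\inf_{K_2}\phi/\sup_{K_1}\phi\ge(S(\theta s)/S(s))^{d/2}$. The masses~$\pi_\eta(K_j)$ are bounded below, so
\[
 \|\mu_M-\pi_\eta\|_{\TV}\ge c\min\Bigl\{1,\log\frac{S(\theta s)}{S(s)}\Bigr\}-CT^{-c}.
\]
If the left side tends to zero, then~$S(\theta s)/S(s)\to1$. As~$S$ is monotone, it is slowly varying, which completes~(1).

If the left side were~$o(1/\log T)$, we would have~$\log(S(\theta s)/S(s))=o(1/s)$. Summing over~$s=\theta^n$ shows that~$S$ is then bounded, and hence~$S(\theta s)-S(s)=o(1/s)$. But at~$s=\beta_k/\theta$ this difference is at least~$1/\beta_k$. This proves~(4).

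For~$\beta_k=k$, the difference~$S(s)-\log s$ converges. Thus, on~$K_j$,
\[
 S(\log T)^{d/2}\phi=1+\frac d2\cdot\frac{\log b_j+O(\alpha)+o(1)}{\log\log T}.
\]
Normalize, let~$T\to\infty$, and then let~$\alpha\to0$ to obtain~(2). Statement~(3) follows in the same way from~$S(s)\sim s^{(1-p)/p}/(1-p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:particles}}

Let~$V_k=\prod_{l=1}^{k-1}\mu_l^N(G_l)$. We need two more lemmas. The first holds for arbitrary running times.

\begin{lemma}\label{l:variance}
For bounded~$h$, we have~$\E[V_k\mu_k^N(h)]=\gamma_k(h)$. If positive numbers~$a_k$ satisfy~$\|Q_{k,m}1\|_\infty\le C_1a_m/a_k$ for all~$k\le m\le M$, then
\[
 \|\mu_M^N(h)-\mu_M(h)\|_{L^2(\P)}\le3\|h\|_\osc\sqrt{M\Lambda/N},
 \qquad\Lambda=\frac{C_1^3a_M}{a_1\gamma_M(1)}.
\]
\end{lemma}

\begin{lemma}\label{l:empty}
Let Assumption~\ref{a:flat} hold and let~$T_k=T$. Fix~$\alpha'\in(0,1)$ and~$u<U_\infty$. If~$\beta_k\le(1-\alpha')(\log T)/b_*$, then
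\[
 \sup_xP_k(x,\{U\le u\})\le CT^{-c}.
\]
\end{lemma}

We also need a cutoff for each well. Given~$u_0<b<b_j$, choose~$b''\in(b,b_j)$. The component~$O$ of~$\{U<b''\}$ containing~$x_{\min,j}$ is bounded. Set
\begin{equation}\label{e:chi}
 \chi_{j,b}=g(U)\one_O,
\end{equation}
where~$g\colon\R\to[0,1]$ is smooth, equals~$1$ on~$(-\infty,b]$, and vanishes on a neighborhood of~$[b'',\infty)$. This is a cutoff of height~$b$, and it equals~$1$ on~$K_j$. It vanishes on~$K_i$ if~$b_i<b$, because~$K_i$ then lies in an unbounded component of~$\{U<b''\}$.

\begin{proof}[Proof of Theorem~\ref{t:particles}]
Lemmas~\ref{l:Q} and~\ref{l:variance} with~$a_k=\beta_k^{-d/2}$, together with~\eqref{e:mass}, give~\eqref{e:particles} with~$\sigma=d/2$. From now on~$\beta_k=k$, so that~$G_k=e^{-U}$.

\emph{Step 1: The upper bound.} Choose~$\alpha'\in(0,1)$ and~$u\in(0,U_\infty)$ with $(1-\alpha')u/b_*>U_\infty/b_*-\alpha/2$. Put~$\ell=\lfloor(1-\alpha')(\log T)/b_*\rfloor\le M$. By Lemma~\ref{l:empty}, $\|P_kG_k\|_\infty\le e^{-u}+CT^{-c}$ for~$k\le\ell$. Since~$\ell=O(\log T)$, it follows that
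\[
 \|Q_{k,m}1\|_\infty\le\prod_{l=k+1}^{m-1}\|P_lG_l\|_\infty\le Ce^{-u(m-k)},\qquad k\le m\le\ell .
\]
Using~\eqref{e:Q} for the levels beyond~$\ell$, we may apply Lemma~\ref{l:variance} with
\[
 a_k=e^{-u\min(k,\ell)}\bigl(\ell/\max(k,\ell)\bigr)^{d/2}.
\]
By~\eqref{e:mass}, $\Lambda\le Ce^{-u\ell}T^{d/2}(\log T)^C\le CT^{d/2-U_\infty/b_*+\alpha}$. This proves~(1).

\emph{Step 2: A lower bound on~$V_k$.} For~(2), choose new constants $U_\infty<u<b<b_j$ with~$u/b<U_\infty/b_j+\alpha/2$. Let~$F=(1-e^{u-U})_+$. Since~$e^{-U}\ge e^{-u}(1-F)$,
\[
 e^{uk}V_{k+1}\ge e^{u(k-1)}V_k-e^{u(k-1)}V_k\mu_k^N(F).
\]
By Lemma~\ref{l:variance} and~\eqref{e:f}, the expected sum of the subtracted terms is at most
\[
 CT^{-d/2}\int_{\{U>u\}}\sum_{k\ge1}e^{-k(U-u)}(1-e^{u-U})\,dx\le CT^{-d/2},
\]
because~$\{U>u\}$ is bounded. As~$V_1=1$, Markov's inequality shows that the event
\[
 \mathcal A=\{V_k\ge\tfrac12e^{-uk}\text{ for all }k\le M\}
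\]
has probability at least~$1-CT^{-d/2}$.

\emph{Step 3: The well stays empty.} Let~$\chi=\chi_{j,b}$ and~$D=\{\chi>0\}\supset K_j$, and now put~$\ell=\lceil(\log T)/b\rceil\le M$. Let~$n_\ell$ be the number of points~$x_\ell^i$ in~$D$. For~$k>\ell$, let~$n_k$ be the number of indices~$i$ with~$y_k^i\notin D$ and~$x_k^i\in D$. If an output point lies in~$K_j$, then~$n_k\ge1$ for some~$k\ge\ell$.

By~\eqref{e:f}, $\E[V_\ell n_\ell]=N\gamma_\ell(D)\le CNT^{-d/2}$. For~$k>\ell$, conditioning on level~$k-1$ gives
\[
 \E[V_kn_k]=N\int_{D^c}f_{k-1}\,P_k\one_D\,d\tpi_k\le CNT^{1-d/2}e^{-bk}.
\]
Here we used~$\one_D\le\chi+\one_{\{0<\chi<1\}}$, the identity~$P_k\chi=P_k\chi-\chi$ on~$D^c$, and~\eqref{e:cutoff}. Since~$u<b$ and~$Te^{-b\ell}\le1$,
\[
 \P\bigl(\mathcal A,\ \mu_M^N(K_j)>0\bigr)\le\sum_{k=\ell}^M2e^{uk}\E[V_kn_k]
 \le CNT^{-d/2}e^{u\ell}\le CT^{-\alpha/2}.
\]
Together with Step~2 this proves~(2).
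\end{proof}

\subsection{Proof of Theorem~\ref{t:remedy}}

Let~$Z_M\sim\pi_\eta$. We first show that~$\E|Z_1|\le C$. Take~$\chi\in C_c^\infty(\R^d;[0,1])$ equal to~$1$ on~$K$, which is a cutoff of height~$u_0$. Since~$T_l=1$ for~$l\ge2$, \eqref{e:cross} gives
\[
 \P(Z_k\notin\operatorname{supp}\chi)\le Ce^{-ck^c},
\]
and this probability is zero for~$k=M$. The increment~$Z_1-Z_k$ is the sum of a drift term bounded by~$k\|\nabla U\|_\infty$ and a centered Gaussian vector with covariance at most~$2kI$. For large~$r$, take~$k=\min(M,\lceil c_0r\rceil)$ with~$c_0$ small. This yields~$\P(|Z_1|>r)\le Ce^{-cr^c}$, and the claim follows.

By~\eqref{e:heat} and~\eqref{e:dual}, $f_1(0)\ge cT^{-d/2}$ and
\[
 \int|f_M-f_1(0)|\,d\pi_\eta\le CT^{-(d+\omega)/2}\E|Z_1|^\omega\le CT^{-(d+\omega)/2}.
\]
For large~$A$, \eqref{e:tail} again implies~\eqref{e:tail2}. Using~\eqref{e:laplace} we conclude that
\[
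 \|\mu_M-\pi_\eta\|_{\TV}\le CT^{-\omega/2},\qquad\gamma_M(1)\ge cT^{-d/2}\beta_M^{-d/2}.
\]
By Lemma~\ref{l:Q}, Lemma~\ref{l:variance} applies with~$a_k=\beta_k^{-d/2}$ and~$\Lambda\le CT^{d/2}$. The theorem follows.\qed

\section{Estimates for the weighted dynamics (Lemmas~\ref{l:Q}, \ref{l:heating} and~\ref{l:variance})}\label{s:FK}

\subsection{The transition density}

Let~$p_{\epsilon,t}(x,y)$ be the transition density of~\eqref{e:langevin} with respect to Lebesgue measure. We will use the bound
\begin{equation}\label{e:nash}
 p_{\epsilon,t}(x,y)\le C\epsilon^{-d/2},\qquad t\ge1,\quad 0<\epsilon\le1 .
\end{equation}
To prove it, let~$0\le v_0\in C_c^\infty$. Apply either~$e^{t\cL_\epsilon}$ or its Lebesgue adjoint to~$v_0$, multiply by~$e^{-t\|\Delta U\|_\infty}$, and call the result~$v_t$. In both cases integration by parts gives
\[
 \|v_t\|_1\le\|v_0\|_1,\qquad\frac d{dt}\|v_t\|_2^2\le-2\epsilon\|\nabla v_t\|_2^2 .
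\]
Nash's inequality~$\|v\|_2^{2+4/d}\le C\|\nabla v\|_2^2\|v\|_1^{4/d}$ then yields~$\|v_{1/2}\|_2\le C\epsilon^{-d/4}\|v_0\|_1$. By duality, $e^{\cL_\epsilon/2}$ has norm at most~$C\epsilon^{-d/4}$ both from~$L^1$ to~$L^2$ and from~$L^2$ to~$L^\infty$. This proves~\eqref{e:nash} for~$t=1$. The Chapman--Kolmogorov equation extends it to~$t>1$.

\subsection{The semigroup and the heating process}

\begin{proof}[Proof of Lemma~\ref{l:Q}]
\emph{Step 1: Paths that end in~$K$.} Fix~$m$ and let $v_k=(\beta_m/\beta_k)^{d/2}Q_{k,m}\one_K$. Then
\[
 v_k=g_kP_{k+1}v_{k+1},\qquad g_k=(\beta_{k+1}/\beta_k)^{d/2}G_k\le C .
\]
By invariance and~\eqref{e:laplace}, $\tpi_{k+1}(v_{k+1})\le C\beta_{k+1}^{-d/2}$.

If~$\beta_kU(x)\ge d/2$, then~$g_k(x)\le1$, and so~$v_k(x)\le\|v_{k+1}\|_\infty$. Otherwise~$\beta_{k+1}U(x)\le C$, and reversibility and~\eqref{e:nash} give
\[
 P_{k+1}(x,dy)=p_{\eta_{k+1},T_{k+1}}(y,x)\,e^{\beta_{k+1}U(x)}\,\tpi_{k+1}(dy)\le C\beta_{k+1}^{d/2}\tpi_{k+1}(dy).
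\]
In this case~$v_k(x)\le C$. Thus~$\|v_k\|_\infty\le\max\{C,\|v_{k+1}\|_\infty\}$. Since~$v_m=\one_K$, backward induction gives
\begin{equation}\label{e:QK}
 Q_{k,m}\one_K\le C(\beta_k/\beta_m)^{d/2}.
\end{equation}

\emph{Step 2: All paths.} Put~$r_l=e^{-u_0(\beta_{l+1}-\beta_l)}$. Then~$G_l\le r_l+(1-r_l)\one_K$, and hence
\[
 Q_{k,l+1}1=Q_{k,l}G_l\le r_lQ_{k,l}1+(1-r_l)Q_{k,l}\one_K .
\]
Iterating, and using~\eqref{e:QK} and~$\beta_{l+1}\le C\beta_l$, we obtain
\[
 Q_{k,m}1\le e^{-u_0(\beta_m-\beta_k)}+C\int_{\beta_k}^{\beta_m}u_0e^{-u_0(\beta_m-s)}(\beta_k/s)^{d/2}\,ds .
\]
This implies~\eqref{e:Q}, because~$\beta_m/s\le1+\beta_m-s$ for~$1\le s\le\beta_m$.

\emph{Step 3: The mass outside~$K$.} The weights in~\eqref{e:gamma} are at most one. So for every~$r>0$,
\[
 \gamma_M(K^c)\le\|f_M\|_\infty\tpi_M(B_r\setminus K)+\P(|X_M|\ge r)
 \le Cr^de^{-u_0\beta_M}+\frac{CM\max_kT_k}r .
\]
The last term comes from Markov's inequality and the boundedness of~$\nabla U$. Take~$r=e^{u_0\beta_M/(2d)}$ and use~$M\le C\beta_M^C$ to get~\eqref{e:tail}.
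\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:heating}]
Write the law of~$Z_k$ as~$\rho_k\tpi_k$. By reversibility the law of~$Z_{k-1}$ is~$(P_k\rho_k)\tpi_k$, so~$\rho_{k-1}=Q_{k-1}\rho_k$. By~\eqref{e:laplace}, $\rho_M\le C\beta_M^{d/2}$. Therefore~\eqref{e:Q} gives~$\rho_k=Q_{k,M}\rho_M\le C\beta_k^{d/2}$. With~\eqref{e:cutoff} it follows that
\[
 |\E\chi(Z_k)-\E\chi(Z_M)|\le\sum_{l=k+1}^M\E|(P_l\chi-\chi)(Z_l)|
 \le C\sum_{l=k+1}^MT_l\beta_l^{d/2}e^{-b\beta_l}.
\]
This proves~\eqref{e:cross}, since~$\sum_{l\ge1}\beta_l^{d/2}e^{-(b-b')\beta_l}<\infty$ by Assumption~\ref{a:schedule}.
\end{proof}

\subsection{The sampling error}

\begin{proof}[Proof of Lemma~\ref{l:variance}]
For~$k\ge2$, given the first~$k-1$ levels, the points~$x_k^i$ are independent with law~$\mu_{k-1}^NQ_{k-1}/\mu_{k-1}^N(G_{k-1})$. The points~$x_1^i$ are independent with average law~$\gamma_1$. Hence, for fixed~$m$, the sequence
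\[
 I_0=\gamma_m(h),\qquad I_k=V_k\mu_k^N(Q_{k,m}h),\quad1\le k\le m,
\]
is a martingale. This gives the first assertion.

The hypothesis implies~$\gamma_k(1)\le C_1a_k/a_1$ and~$\gamma_M(1)\le C_1\gamma_m(1)a_M/a_m$. Consequently
\[
 \gamma_k(1)\|Q_{k,m}1\|_\infty\le\Lambda\gamma_m(1).
\]
Let~$v=\max_{k\le M}\E[V_k^2]/\gamma_k(1)^2$, which is finite. For~$|h|\le1$, conditional independence and the martingale property for the function~$1$ give
\begin{align*}
 \E[(I_k-I_{k-1})^2]&\le\frac1N\E\bigl[V_k^2\mu_k^N((Q_{k,m}1)^2)\bigr]\\
 &\le\frac{\|Q_{k,m}1\|_\infty}N\E[V_kV_m]\le\frac{\Lambda v}N\gamma_m(1)^2 .
\end{align*}
Summing over~$k$,
\begin{equation}\label{e:var}
 \E\Bigl[\Bigl(\frac{V_m\mu_m^N(h)}{\gamma_m(1)}-\mu_m(h)\Bigr)^2\Bigr]\le\frac{M\Lambda v}N .
\end{equation}
We may assume~$N\ge2M\Lambda$, since the lemma is trivial otherwise. Taking~$h=1$ in~\eqref{e:var} gives~$v\le1+v/2$, so~$v\le2$. Finally, normalize~$h$ so that~$\mu_M(h)=0$ and~$\|h\|_\osc\le1$. Then~$|h|\le1$ and
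\[
 |\mu_M^N(h)|\le\Bigl|\frac{V_M\mu_M^N(h)}{\gamma_M(1)}\Bigr|+\Bigl|1-\frac{V_M}{\gamma_M(1)}\Bigr|.
\]
By~\eqref{e:var}, each term on the right has~$L^2$ norm at most~$\sqrt{2M\Lambda/N}$.
\end{proof}

\section{Escape from the wells (Lemmas~\ref{l:release} and~\ref{l:empty})}\label{s:escape}

Both proofs rest on two inequalities for~$g\in C_c^\infty(\R^d)$. The first is Hardy's inequality outside a ball: for~$d\ge3$ and~$r_0>0$,
\begin{equation}\label{e:hardy}
 \int_{|x|>r_0}\frac{g^2}{|x|^2}\,dx\le\frac4{(d-2)^2}\int_{|x|>r_0}|\nabla g|^2\,dx .
\end{equation}
No condition is needed at~$|x|=r_0$. Indeed, along each ray,
\[
 (d-2)\int_{r_0}^\infty g^2r^{d-3}\,dr=-r_0^{d-2}g(r_0)^2-2\int_{r_0}^\infty gg'r^{d-2}\,dr,
\]
and~\eqref{e:hardy} follows from the Cauchy--Schwarz inequality.

For~$b>U_\infty$, the set~$\{U<b\}$ contains the exterior of a ball. It therefore has a unique unbounded component~$O_b$. The second inequality is that, for compact~$F\subset O_b$,
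\begin{equation}\label{e:poincare}
 \int_Fg^2\,dx\le C_{F,b}\int_{O_b}|\nabla g|^2\,dx .
\end{equation}
For a ball far from the origin this follows from~\eqref{e:hardy}. If~$B,B'\subset O_b$ are overlapping balls, the Poincar\'e inequality gives $\int_{B'}g^2\le C\int_{B\cap B'}g^2+C\int_{B'}|\nabla g|^2$. The estimate thus propagates along finite chains of balls in~$O_b$, and finitely many such chains cover~$F$.

At a fixed level~$k$, write~$\beta=\beta_k$ and~$\cE(g)=\beta^{-1}\int|\nabla g|^2\,d\tpi_k$. Let~$H$ be the operator~$-\cL_{\eta_k}$ on~$L^2(B_R,\tpi_k)$ with Dirichlet boundary conditions. It is positive and self-adjoint with form~$\cE$, and~$e^{-tH}1(x)$ is the probability of staying in~$B_R$ up to time~$t$ when started from~$x$.

\begin{proof}[Proof of Lemma~\ref{l:release}]
Note that~$2\le k_-\le k_+<M$.

\emph{Step 1: The position at level~$k_+$.} Choose~$b>u_0$ with~$b_j/(1+\alpha)<b<b_j$. Apply~\eqref{e:cross} to the cutoff~$\chi_{j,b}$ from~\eqref{e:chi}, with~$b'\in(b_j/(1+\alpha),b)$. Since~$\chi_{j,b}(Z_M)=1$, we get
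\[
 \P(Z_{k_+}\notin\operatorname{supp}\chi_{j,b})\le CT^{1-(1+\alpha)b'/b_j}\le CT^{-c}.
\]
This support lies in~$B_R$ for large~$T$.

\emph{Step 2: The position at level~$k_-$.} If~$b_i>b_j$, choose $b_j/(1-\alpha)<b'<b<b_i$. The cutoff~$\chi_{i,b}$ vanishes on~$K_j$ and equals~$1$ on~$K_i$. So~\eqref{e:cross} gives
\[
 \P(Z_{k_-}\in K_i)\le CT^{1-(1-\alpha)b'/b_j}\le CT^{-c}.
\]
Write~$\beta=\beta_{k_-}$. By Assumption~\ref{a:schedule}, $c\log T\le\beta\le C\log T$. If~$a$ is small, Lemma~\ref{l:heating} yields
\[
 \P(Z_{k_-}\in B_R\setminus K)\le C\beta^{d/2}R^de^{-u_0\beta}\le CT^{-c}.
\]
If~$Z_{k_-}\notin B_R$, then~$\tau$ has already occurred. It remains to treat the case where~$Z_{k_-}$ lies in~$F=\bigcup_{i\colon b_i\le b_j}K_i$.

\emph{Step 3: Escape from~$F$.} Let~$\nu=\rho\tpi_{k_-}$ be the restriction of the law of~$Z_{k_-}$ to~$F$. By Lemma~\ref{l:heating}, $\rho\le C\beta^{d/2}\one_F$. Take~$b=(1+\alpha/4)b_j$, so that~$F\subset O_b$. For~$g\in C_c^\infty(B_R)$, \eqref{e:poincare} and~$U\ge0$ give
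\[
 \nu(g)^2\le\nu(g^2)\le C\beta^{d/2}\int_Fg^2\,dx\le C\beta^{d/2+1}e^{\beta b}\cE(g).
\]
By the variational formula for~$H^{-1}$, this says that
\[
 \langle\rho,H^{-1}\rho\rangle\le C\beta^{d/2+1}e^{\beta b}\le C\beta^{d/2+1}T^{1-3\alpha/4}.
\]
Let~$t=T^{1-\alpha/2}$. The probability that~$Z_{k_-}\in F$ and the process then stays in~$B_R$ for time~$t$ equals~$\langle e^{-tH}\rho,1\rangle$. Since~$e^{-2t\lambda}\le1/(t\lambda)$ for~$\lambda>0$, the spectral theorem gives
\[
 \langle e^{-tH}\rho,1\rangle^2\le\tpi_{k_-}(B_R)\,\frac{\langle\rho,H^{-1}\rho\rangle}t
 \le CR^d\beta^{d/2+1}T^{-\alpha/4}.
\]
This is at most~$CT^{-c}$ when~$a<\alpha/(4d)$. The three steps together bound~$\P(\cG^c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:empty}]
Let~$b=(1+\alpha'/4)b_*$ and~$\zeta=(b-b_*)/2$, and put~$R=T^{\alpha'/16}$. Each~$x$ has a compact neighborhood~$F\subset O_{b(x)+\zeta}$ on which~$U\ge U(x)-\zeta$. By~\eqref{e:poincare},
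\[
 \int_Fg^2\,d\tpi_k\le C\beta e^{\beta(b(x)-U(x)+2\zeta)}\cE(g)\le C\beta e^{\beta b}\cE(g).
\]
Choose~$r_0$ so that~$U$ oscillates by less than~$b$ outside~$B_{r_0}$. Cover~$\overline{B_{r_0}}$ by finitely many of the sets~$F$, and use~\eqref{e:hardy} outside. For~$g\in C_c^\infty(B_R)$ we obtain
\[
 \int g^2\,d\tpi_k\le CR^2\beta e^{\beta b}\cE(g)\le T^{1-\alpha'/2}\cE(g),
\]
where we used~$e^{\beta b}\le T^{1-3\alpha'/4}$. Thus~$H\ge T^{-1+\alpha'/2}$.

Apply~\eqref{e:nash} over the first unit of time. From any starting point, the probability of staying in~$B_R$ throughout the level is then at most
\[
 C\beta^{d/2}e^{\beta\|U\|_\infty}\langle1,e^{-(T-1)H}1\rangle\le T^C\exp(-T^{\alpha'/2}/2).
\]
Once outside~$B_R$, the process returns to~$B_{\sqrt R}\supset\{U\le u\}$ with probability at most~$R^{-1/4}$, by Lemma~\ref{l:free}.
\end{proof}

\section{Motion far from the wells (Lemmas~\ref{l:free} and~\ref{l:first})}\label{s:far}

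\begin{proof}[Proof of Lemma~\ref{l:free}]
For~$|x|\ge\sqrt R$ and large~$T$, Assumption~\ref{a:flat} gives
\[
 |\nabla U(x)|\le\frac{CR^{-\kappa/2}}{|x|}\le\frac{\epsilon_t}{4|x|}.
\]
Since~$\Delta|x|^p=p(p+d-2)|x|^{p-2}$ and~$d\ge3$, in this region we have
\[
 \cL_{\epsilon_t}|x|^{-1/2}\le0,\qquad
 \cL_{\epsilon_t}|x|\ge\frac{\epsilon_t}{|x|},\qquad
 \cL_{\epsilon_t}|x|^2\le2d+1 .
\]
Let~$\tau'$ be the minimum of~$t_*$ and the hitting time of~$\overline{B_{\sqrt R}}$. By the first inequality, $|Y_{t\wedge\tau'}|^{-1/2}$ is a bounded supermartingale. So the hitting probability is at most~$R^{-1/2}/R^{-1/4}=R^{-1/4}$.

Now let~$|Y_0|=R$. The third inequality gives~$\E[|Y_{\tau'}|^2]\le R^2+Ct_*$. The second then gives
\begin{align*}
 \E\int_0^{\tau'}|\nabla U(Y_t)|\,dt
 &\le CR^{-\kappa/2}(\log T)^{C_0}\,\E\int_0^{\tau'}\frac{\epsilon_t}{|Y_t|}\,dt\\
 &\le CR^{-\kappa/2}(\log T)^{C_0}\,\E|Y_{\tau'}|
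 \le CT^{(1-a\kappa)/2}(\log T)^C .
\end{align*}
On the event~$\{\tau'=t_*\}$, the difference in the statement is at most $R+\int_0^{\tau'}|\nabla U(Y_t)|\,dt$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:first}]
Let~$Y$ solve~\eqref{e:langevin} with~$\epsilon=1$ and~$Y_0\sim\mu_0$. By~\eqref{e:heat},
\[
 \E|\nabla U(Y_t)|\le Ct^{-(1+\kappa)/2}+Ct^{-d/2}\int_{B_{\sqrt t}}|z|^{-1-\kappa}\,dz\le Ct^{-(1+\kappa)/2}.
\]
Integrating in time, $\E|Y_T-\sqrt2\,W_T|\le CT^{(1-\kappa)/2}$.

Fix a smooth probability density~$\psi$ supported in~$B_1$. For~$x\in\R^d$ and~$r\ge1$, let~$\psi_r(z)=r^{-d}\psi((z-x)/r)$. We compute~$\E\psi_r(Y_T)$ in two ways. Uniformly in~$x$ we have~$\int\psi_r(z)(1+|z|)^{-\kappa}\,dz\le Cr^{-\kappa}$. So~\eqref{e:heat} gives
\[
 \E\psi_r(Y_T)=\int\psi_rf_1e^{-U}\,dz
 =e^{-U_\infty}f_1(x)+O\Bigl(T^{-d/2}\bigl((r/\sqrt T)^\omega+r^{-\kappa}\bigr)\Bigr).
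\]
On the other hand, $\|\nabla\psi_r\|_\infty\le Cr^{-d-1}$ and~$\sqrt2\,W_T$ has density~$\Gamma_T$. Hence
\[
 \E\psi_r(Y_T)=\Gamma_T(x)+O\bigl(rT^{-(d+1)/2}+r^{-d-1}T^{(1-\kappa)/2}\bigr).
\]
With~$r=T^{1/2-\kappa/(4d+4)}$, all four error terms are~$O(T^{-d/2-c})$.
\end{proof}

\end{document}
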